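# The Canadian Traveler Problem with Location-Independent Sensing Costs Is Polynomial on Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Canadian Traveler Problem (CTP), an agent must reach a target in a graph whose edges are blocked independently with known probabilities. Bnaya, Felner and Shimony gave an optimal policy for graphs made of disjoint paths, provided that the agent cannot sense remote edges. We extend their theorem to remote sensing. Each edge may have its own sensing cost, which must not depend on the agent's location. We show that an optimal policy still tries the paths one at a time, in order of an index. We then compute the indices, and the best interleaving of moves and sensing actions on each path, exactly and in polynomial time. With location-dependent sensing costs, the problem on these graphs is known to be NP-hard.

## 1 Introduction

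An agent navigating with an unreliable map can learn the state of a road in two ways. It can travel there and look, or it can pay to ask from a distance. A good policy must decide what to ask, when to ask it, and when to give up on a route.

[Bnaya *et al.*, 2009] formalized this trade-off as *CTP with sensing*. Their main theorem solves disjoint-path graphs *without* remote sensing: each path receives an index, and the paths are tried in order of index. They regarded the sensing version as hard even on these graphs, and solved two restricted cases. [Fried *et al.*, 2013] later proved NP-hardness on disjoint paths, using sensing costs that depend on where the agent stands.

We show that without this dependence the problem is tractable. For disjoint paths with independent blockages and arbitrary location-independent sensing costs, a policy that is optimal among all policies can be computed in polynomial time (Theorem 1). This includes the constant-cost sensing model of Bnaya *et al.* Their main theorem is the case in which every sensing cost is infinite.

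The reduction to a single path is short. Most of the work concerns that path, where exponentially many sets of edges could be sensed and each choice changes the value of walking.

## 2 The Canadian Traveler Problem with sensing

The graph is undirected and consists of internally vertex-disjoint paths from a source $s$ to a target $t$. Edge $e$ has length $w(e)\ge0$ and is blocked with probability $p(e)$, independently of the other edges. Edge states do not change. As in [Bnaya *et al.*, 2009], one path is open with certainty.

The agent sees all edges incident to its current vertex. At any time it may also sense any edge $e$ for a cost $SC(e)\in[0,\infty]$. It minimizes the expected sum of travel and sensing costs needed to reach $t$. All finite data are rationals written in binary. We condition on the edges seen from $s$ and delete the paths already known to be blocked.

Moves and sensing may have to be interleaved. Consider a path with two uncertain edges of length 0, each open with probability $\varepsilon$ and each costing $1/\varepsilon$ to sense. The first is at distance $1/2$ from $s$. The second lies $1/(2\varepsilon^2)$ further on and ends at $t$. Trying this path without sensing costs at least $1/\varepsilon$ in expectation, and so does any attempt that senses before moving. Walking to the first edge and sensing the second from there costs less than 3.

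### 2.1 Related work

CTP was introduced by [Papadimitriou and Yannakakis, 1991]. It is PSPACE-complete [Fried *et al.*, 2013] and NP-hard on series-parallel graphs [van Ee and Sitters, 2018]. [Nikolova and Karger, 2008] solve a disjoint-path model with two-valued edge costs and no remote sensing.

With sensing, [Bnaya *et al.*, 2009] solve a family of two-edge paths under restrictions on the costs. They also order a *given* set of sensing actions performed before moving. [Zarchy, 2017] gives an exact search algorithm without a polynomial bound. I know of no earlier polynomial algorithm for the setting above.

Several of our tools are borrowed. Lemma 1 is an index argument of the kind used for bandit superprocesses [Whittle, 1980], in the amortized form of [Kleinberg *et al.*, 2016; Chawla *et al.*, 2024]. The interchange step in Lemma 2 is standard in sequential testing [Butterworth, 1972; Garey, 1973]. Our algorithm is modeled on submodular minimization by chains of sets and the ellipsoid method [Edmonds, 1970; Lovász, 1983; Grötschel *et al.*, 1988], although the inequalities it needs require a separate proof here. Using action probabilities as coordinates follows the achievable-region approach [Bertsimas and Niño-Mora, 1996].

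## 3 Theoretical results

### 3.1 Reduction to a single path

Number the uncertain edges of one path $1,\dots,n$, starting from $s$. *Step* $m$ walks from the near end of edge $m-1$ (from $s$ if $m=1$) to the near end of edge $m$, and so reveals edge $m$. Let $a_m$ be twice its length.

A *plan* lists steps $1,\dots,n$ in order, together with actions "sense $j$" for some edges $j$, each placed before step $j$. To *try* the path is to follow a plan until a blockage is found and then return to $s$. If none is found, the agent continues to $t$. The *charge* of a plan is the expected total of the $a_m$ and the sensing costs over the actions executed.

Suppose path $i$ has length $W_i$ and is open with probability $P_i$. Trying it costs, in expectation, the charge plus $P_i(W_i-\sum_m a_m)$. Let $C_i$ be this cost for a plan of minimum charge, and put

$$D_i=C_i/P_i.\tag{1}$$

**Lemma 1** *It is optimal among all policies to try the paths in non-decreasing order of $D_i$, each with a plan of minimum charge.*

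**Proof:** It suffices to consider deterministic policies. In a run, let $K_i\ge0$ be the sensing cost spent on path $i$ plus twice the length of its traversed part, less $W_i$ if the run finishes through path $i$. Since the paths are disjoint, the run costs at least $\sum_iK_i$.

Fix the states of all other paths. If the policy does not finish through path $i$ when that path is open, it never does. Otherwise, take that run and list its steps on path $i$ and its sensing of still unknown edges of path $i$, in order of completion. This list is a plan. For every other state of path $i$, the policy behaves identically until this plan finds a blockage. The conditional expectation of $K_i$ is therefore at least $C_i=D_iP_i$.

Averaging gives $E[K_i]\ge D_i\Pr(\text{finish through }i)$. Every policy thus costs at least $E[\min\{D_i:\text{path } i\text{ is open}\}]$. With the paths sorted, the stated policy costs $\sum_iC_i\prod_{k<i}(1-P_k)$, which equals this bound. □

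### 3.2 Plans on a single path

From now on fix one path, let "edge" mean one of its uncertain edges, and let OPT be the minimum charge. Edge $j$ has blocking probability $p_j\in(0,1)$. Put $q_j=1-p_j$ and $r_j=SC(j)/p_j$. An infinite sensing cost may be replaced by $1+\sum_ma_m$, which is never worth paying.

Let $\prec$ order the edges by non-decreasing $r_j$, with ties broken arbitrarily. The symbol $<$ still compares positions. An extra symbol $\infty$ comes last in both orders, and $p_\infty=1$.

For $\beta\in\prod_m[q_m,1]$ and $0\le z\le n$, define

$$N_\beta(z)=\prod_{m\le z}\beta_m,\qquad A_\beta(z)=\sum_{m\le z}a_mN_\beta(m-1),\qquad T_j(\beta,z)=A_\beta(z)+r_jN_\beta(z).$$

We identify an edge set $S$ with the vector equal to 1 on $S$ and to $q_m$ elsewhere. Put $u_j(S)=\prod_{i\in S,\,i\prec j}q_i$.

Suppose a plan senses the edges of $S$ in $\prec$-order, and senses $j$ after $z_j$ steps. We call $z_j$ the *slot* of $j$. The charge is

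$$\sum_{j\in S}p_ju_j(S)\,T_j(S,z_j)+u_\infty(S)A_S(n).\tag{2}$$

Indeed, $j$ is sensed with probability $u_j(S)N_S(z_j)$, and the step costs follow by conditioning on the $\prec$-first blocked edge of $S$.

For a *deadline* $1\le d\le n+1$, let $\Phi_{j,d}(\beta)=\min_{z<d}T_j(\beta,z)$, and let $\sigma_{j,d}(\beta)$ be the least minimizer. For $z<z'$, the quantity $(T_j(\beta,z')-T_j(\beta,z))/N_\beta(z)$ is non-decreasing in $\beta$ and non-increasing in $r_j$. Hence:

**(M)** $\sigma_{j,d}(\beta)$ is non-decreasing in $d$ and along $\prec$, and non-increasing in $\beta$.

A *cell* is a pair $(j,d)$ with $1\le d\le j\le n$. It lies in *row* $j$ and stands for "sense $j$ before step $d$". Cell $(i,d')$ *precedes* $(j,d)$ if $i\preceq j$ and $d'\ge d$. The *natural order* lists the rows by $\prec$, and each row by decreasing $d$.

An *ideal* is a set $I$ of cells closed under taking predecessors. With $\max\emptyset=0$, put

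$$S(I)=\{j:(j,j)\in I\},\qquad d_j(I)=1+\max\{d:\text{some cell }(i,d)\text{ with }i\preceq j\text{ is not in }I\}.$$

Then $d_j(I)$ is non-decreasing along $\prec$ and non-increasing in $I$. A cell $(j,d)$ lies in $I$ exactly when $d\ge d_j(I)$. Where an edge set is expected, $I$ stands for $S(I)$.

Give each $j\in S(I)$ the slot $z_j=\sigma_{j,d_j(I)}(I)<j$. By (M), these slots are non-decreasing along $\prec$, so they define a plan. Let $f(I)$ be its charge (2).

**Lemma 2** $\mathrm{OPT}=\min_If(I)$.

**Proof:** We claim that some optimal plan has two properties:

1. It senses its set $S$ in $\prec$-order.
2. If $i\in S$, $j\prec i$ and $j>i$, then $j\in S$.

There are finitely many plans. By perturbing the sensing costs, it suffices to prove the claim when $r$ is strictly increasing along $\prec$. The savings below are conditional on reaching the action concerned.

Suppose $i$ and then $j\prec i$ are consecutive sensing actions. Let the steps between them have expected charge $\alpha$ and find no blockage with probability $\gamma>0$. Moving $j$ just before $i$ saves

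$$p_ip_j(r_i-r_j)+q_ip_j\bigl(\alpha-(1-\gamma)r_j\bigr).$$

Moving $i$ just after $j$ saves

$$\gamma p_ip_j(r_i-r_j)+p_i\bigl((1-\gamma)r_i-\alpha\bigr).$$

If the intervening steps reveal $i$, we drop its sensing instead and save at least as much. One of the two amounts is positive, which proves property 1.

Suppose $i,j$ violate property 2. Let $\alpha$ be the expected charge from just after $i$ is sensed open through step $i$. Dropping the sensing of $i$ saves $p_i(r_i-\alpha)$, so $\alpha\ge r_i$. Sensing $j$ just after $i$ then saves at least $p_j(\alpha-r_j)>0$, a contradiction.

Let $I$ be the ideal generated by the cells $(j,j)$ with $j\in S$. Property 2 gives $S(I)=S$. For $j\in S$ we have $d_j(I)=\min\{i\in S:i\succeq j\}$, which exceeds the slot of $j$ by property 1. So (2) gives $f(I)\le\mathrm{OPT}$. The reverse inequality holds because each $f(I)$ is the charge of a plan. □

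### 3.3 A surrogate cost

We now attach a function $g$ to each suitable chain of ideals. We will show that $g$ is minimized on the chain, and that $f-g$ has a linear lower bound.

A *block order* partitions the cells into a sequence of blocks $B_0,B_1,\dots$, subject to two conditions:

- The *root* $B_0$ may be empty. Every other block has a *leader*, a cell that precedes all cells of that block.
- If the blocks are listed in turn, each in natural order, then every prefix of the list is an ideal.

Fix a block order. Edge $m$ *enters* at cell $(m,m)$. Let $R_m$ be the set of edges that enter before $m$.

Start with $\beta=q$ and the empty prefix, and read the list. Just after reading $(m,m)$, raise $\beta_m$ continuously from $q_m$ to 1. We call the trajectory of $\beta$ the *curve*. By (M), the *current slot* $\sigma_{j,d_j}(\beta)$ never increases along it, where $d_j$ refers to the current prefix.

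For every edge $j$, let $h_j$ be the initial value of this slot. Let $b^j_m$ be the supremum of the values of $\beta_m$, during its rise, at which the slot is at least $m$. If there are none, set $b^j_m=q_m$. Set $h_\infty=n$ and $b^\infty=(1,\dots,1)$. Then:

- **(P1)** $h_j$ and $b^j$ are non-decreasing along $\prec$.
- **(P2)** $b^j_m=q_m$ if $m>h_j$ or $m\succeq j$.
- **(P3)** If $m<k$ and $m$ enters before $k$, then $b^j_m=1$ or $b^j_k=q_k$.

These follow from (M). For (P2), note also that $d_j\le d_m\le m$ once an edge $m\succeq j$ has entered.

Each non-root block $B$ will receive a *toll* $\Theta_B\ge0$. The *price* $\rho_j(I)$ is the sum of the tolls of the leaders in row $j$ of $I$, and $\rho_\infty=0$. Writing $\wedge$ for the coordinatewise minimum, define

$$\omega_j(\beta)=N_{\beta\wedge b^j}(n),\qquad \Gamma_j(\beta,\rho)=A_{\beta\wedge b^j}(\min(h_j,j))+\rho\,\omega_j(\beta),$$

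$$g(I)=\sum_{j\in S(I)\cup\{\infty\}}p_ju_j(I)\,\Gamma_j(I,\rho_j(I)).$$

**Adding an edge.** Call $S$ *$k$-admissible* if $k\notin S$ and every $i\in S$ with $i\succ k$ has $i>k$. The edge set of any ideal that misses $(k,k)$ is $k$-admissible. For such a set and any non-negative prices, adding $k$ at price zero lowers the sum defining $g$ by $u_k(S)\Delta_k(S)$, where

$$\Delta_k(S)=\sum_{i\in S\cup\{\infty\},\ i\succ k}\pi_i\Bigl[p_k(H_i-H_k)+(1-b^i_k)(\Gamma_i-H_i)\Bigr].\tag{3}$$

Here $\Gamma_i=\Gamma_i(S,\rho_i)$ and $H_i=A_{S\wedge b^i}(\min(h_i,k))$. The weights $\pi_i=p_i\prod_{m\in S,\,k\prec m\prec i}q_m$ sum to 1.

To verify (3), note that the terms with $i\prec k$ do not change, by (P2). For $i\succ k$, the weight $u_i$ is multiplied by $q_k$, the part $H_i$ is unchanged, and $\Gamma_i-H_i$ is multiplied by $b^i_k/q_k$. The new term is $p_ku_kH_k$.

By (P1), $\Delta_k\ge0$. Hence *enlarging an ideal by a cell that is not a leader never increases $g$.*

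**Adding a block.** Let $B$ have leader $(\ell,d)$, and let $Q$ be the union of the earlier blocks. Let $B'\subseteq B$ contain the leader, with $Q\cup B'$ an ideal. Let $I\supseteq Q$ be an ideal that misses the leader. Adding $B'$ in natural order gives

$$g(I\cup B')-g(I)=u_\ell(I)\Bigl[p_\ell\Theta_B\,\omega_\ell(I)-\sum_{k\in S(B')}\xi_k\,\Delta_k(I\cup B'_{\prec k})\Bigr].\tag{4}$$

Here $B'_{\prec k}$ is the part of $B'$ in rows before $k$, and $\xi_k=\prod\{q_m:m\in S(Q\cup B'),\ \ell\preceq m\prec k\}$. The same $\xi_k$ serves for every $I$. Indeed, if $m\in S(I)$ and $\ell\preceq m\prec k$, then $m>d\ge k$, so $(m,m)$ precedes $(k,k)$ and lies in $Q$.

Choose the tolls in turn so that $g(Q\cup B)=g(Q)$. By (4) they are non-negative. Thus $g$ has one value $g_0$ on all the sets $B_0\cup\dots\cup B_i$.

The next two lemmas control how a saving $\Delta$ changes when further edges are present.

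**Lemma 3** *Let $R$ be the edge set of a prefix and let $k\notin R$. Suppose $b^k_m=q_m$ for all $m>k$ outside $R$. Let $S\supseteq R$ be $k$-admissible, and obtain $S^\circ$ from $S$ by deleting the edges $m\prec k$ outside $R$. Then, with the same prices,*

$$\Delta_k(S)\ge\frac{\omega_k(S)}{\omega_k(R)}\,\Delta_k(S^\circ).$$

**Proof:** Let $z$ be the largest $m\notin R$ with $b^k_m>q_m$, or 0 if there is none. Then $z<k$. By (P1)–(P3), for every $i\succeq k$ we have $h_i\ge z$, and $S^\circ\wedge b^i$ agrees with $R$ on coordinates $1,\dots,z$.

Take one bracket of (3) at $S^\circ$. In each of its vectors, replace these $z$ coordinates by those of $S\wedge b^k$. The first $z$ terms of $H_i$ and $H_k$ cancel, and every other term contains the factor $N(z)$. So the replacement multiplies the bracket by

$$N_{S\wedge b^k}(z)/N_R(z)=\omega_k(S)/\omega_k(R).$$

After the replacement, $H_k$ has its value at $S$. The remainder $p_kH_i+(1-b^i_k)(\Gamma_i-H_i)$ is a polynomial with non-negative coefficients, now evaluated at a vector that is at most $S\wedge b^i$. So the bracket at $S$ is at least the modified bracket. □

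**Lemma 4** *Let $(j,j)$ lie in a block $B^*$ with leader $(\ell^*,d^*)$, and let $Q^*$ be the union of the earlier blocks. Let $\Omega$ be the set of cells $(i,d)$ with $i\succ j$ and $d>d^*$, and put $J_0=Q^*\cap\Omega$. Consider the sets $J$ with $J_0\subseteq J\subseteq\Omega$ that are closed under predecessors within $\Omega$. The saving $\Delta_j(R_j\cup S(J))$, with prices $\rho(J)$, is smallest at $J=J_0$.*

**Proof:** Write $R=R_j$. All cells of $Q^*$ in rows after $j$ lie in $\Omega$, and $B^*$ is disjoint from $\Omega$. The edges of $R$ after $j$ in $\prec$ are exactly $S(J_0)$. Also $d^*\ge j$.

*Reduction to fixed values.* For $\tau\in(q_j,1)$, call $i\succ j$ *early* if $b^i_j<\tau$, and *late* otherwise. By (P1), the early edges come first in $\prec$. In the notation of (3) for $\Delta_j$, put $v_i=\Gamma_i$ if $i$ is early and $v_i=H_i$ if $i$ is late. Then

$$\Delta_j=\int_{q_j}^1V(J)\,d\tau-p_jH_j,\qquad V(J)=\sum_i\pi_iv_i.$$

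Since $H_j$ does not depend on $J$, it suffices to fix $\tau$ and show that $J_0$ minimizes $V$. By (P2) and (P3):

- If $i$ is late, then $v_i=A_R(j)$.
- If $i$ is early, then $b^i_m=q_m$ for all $m>j$ outside $R$. Hence $v_i=\Gamma_i(R,\rho_i(J))$.

Let $v_i^0$ be the value of $v_i$ at price zero. Let $V_i$ and $V_{i+}$ be the weighted averages formed like $V$ from the rows $\succeq i$ and $\succ i$ respectively. Thus $V_i=p_iv_i+q_iV_{i+}$ if edge $i$ is present, and $V_i=V_{i+}$ otherwise.

Choose a minimizer $J$ with the fewest cells, and suppose $J\ne J_0$. Let $B$ be the last block that meets $J$. It comes after $B^*$. Let $(\ell,d)$ be its leader, let $Q$ be the union of the blocks before it, and put $B'=B\cap J$.

We have $d>d^*$. Also $\ell\succ j$, since otherwise $(\ell,d)$ would precede $(j,j)$. So every predecessor in $B$ of a cell of $B'$ lies in $\Omega$, and hence in $B'$. Thus $B'$ contains the leader and $Q\cup B'$ is an ideal. Every cell $(k,d')$ of $Q$ with $k\succeq\ell$ has $d'>d$ and lies in $\Omega$.

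*Adding $B'$ to $Q$ does not help.* We claim that

$$V_\ell(Q\cup B')\ge V_\ell(Q).\tag{5}$$

If $\ell$ is late, both sides equal $A_R(j)$. Otherwise their difference is

$$p_\ell\Theta_B\,\omega_\ell(R)-\sum_{k\in S(B')}\xi_k\,p_k\bigl(V_{k+}(Q)-v^0_k\bigr).\tag{6}$$

Put $\lambda=\omega_\ell(Q)/\omega_\ell(R)=\prod_{m\in S(Q)\setminus R}b^\ell_m/q_m$. For each $k\in S(B')$ we show that

$$\Delta_k(Q\cup B'_{\prec k})\ge\lambda\,p_k\bigl(V_{k+}(Q)-v^0_k\bigr).\tag{7}$$

If $k$ is late, the right side is zero. If $k$ is early, Lemma 3 applies with $R$ and $S=S(Q\cup B'_{\prec k})$, and its factor is at least $\lambda$ by (P1).

It remains to bound $\Delta_k(S^\circ)$. The set $S^\circ\setminus R$ contains only edges $m>j$. Consider the expression $p_kH_i+(1-b^i_k)(\Gamma_i-H_i)$ in (3) for $\Delta_k(S^\circ)$. For early $i$ it equals $p_kv_i$, because $b^i_k=q_k$. For late $i$ it is at least $p_kA_R(j)=p_kv_i$. Finally, $H_k=v^0_k$. This proves (7).

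All cells of $B\setminus B'$ are non-leaders, so $g(Q\cup B')\ge g(Q\cup B)=g(Q)$. By (4) with $I=Q$ and by (7), the quantity (6) is non-negative. This proves (5).

*Removing $B'$ from $J$.* Let $i$ be the last row that meets $B'$. Every cell $(k,d')$ with $j\prec k\preceq i$ and $d'>d$ precedes a cell of $B'$, and so lies in $J$. This has two consequences.

First, $J\setminus B$ and $Q$ agree on the rows from $\ell$ to $i$. Second, adding to $J$ the cells of $Q$ in rows after $i$ gives a set of the allowed kind. That set agrees with $Q$ on those rows, so the minimality of $V(J)$ gives $V_{i+}(J)\le V_{i+}(Q)$.

Now $V_\ell(J)-V_\ell(J\setminus B)$ is an affine function of $V_{i+}(J)$. Its slope is non-positive, because adding edges only adds factors $q_m$. Its value at $V_{i+}(Q)$ is non-negative by (5). Hence $V(J\setminus B)\le V(J)$. Since $J\setminus B=J\cap Q$ is an allowed set with fewer cells, this is a contradiction. □

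**Lemma 5** *Every ideal $I$ satisfies $g(I)\ge g_0$.*

**Proof:** Add the blocks to $I$ in turn. The final value is $g_0$, so it suffices to show that no addition increases $g$. Suppose $I$ contains the union $Q$ of the blocks before $B$. If $B$ is the root or its leader is in $I$, only non-leaders are added.

Otherwise let $(\ell,d)$ be the leader and let $k\in S(B)$. Lemma 3 applies with $R=R_k=S(Q\cup B_{\prec k})$, because $b^k_k=q_k<1$ and (P3) give its hypothesis. Since $I$ misses the leader, its cells in rows after $k$ form a set $J$ as in Lemma 4. The two lemmas and (P1) give

$$\Delta_k(I\cup B_{\prec k})\ge\Bigl(\prod_{m\in S(I)\setminus S(Q)}\frac{b^k_m}{q_m}\Bigr)\Delta_k(Q\cup B_{\prec k})\ge\frac{\omega_\ell(I)}{\omega_\ell(Q)}\,\Delta_k(Q\cup B_{\prec k}).$$

So the bracket in (4), with $B'=B$, is at most $\omega_\ell(I)/\omega_\ell(Q)$ times its value at $Q$. That value is zero by the choice of $\Theta_B$. □

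### 3.4 Linear lower bounds

Associate with an ideal $I$ a vector $x(I)$, indexed by triples $(j,d,z)$ with $0\le z<d\le j\le n$. If $j\in S(I)$ has deadline $d$ and slot $z$, let $x_{j,d,z}(I)=u_j(I)N_I(z)$. This is the probability that $j$ is sensed. All other entries are zero.

Fix $j$. The *$j$-curve* is the curve with the rises of the coordinates $m\succeq j$ omitted. Such a coordinate rises only when $d_j\le m$. So the current slot of $j$ and the value $\Phi_{j,d_j}$ are the same on both curves.

For a cell $(j,d)$, define $h_{j,d}$ and $b^{j,d}$ as we defined $h_j$ and $b^j$, but on the $j$-curve and with the *fixed* deadline $d$. Put $b^{j,d}_m=q_m$ for $m\succeq j$. Property (P2) holds for this vector, and (P3) holds among the edges $\prec j$. Define

$$\omega_{j,d}(\beta)=N_{\beta\wedge b^{j,d}}(n),\qquad X_{j,d}(x)=\sum_{z<d}x_{j,d,z}\prod_{m>z}b^{j,d}_m.$$

Both depend only on the order in which the edges $\prec j$ enter.

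Let $\beta^{j,d}$ be the point of the $j$-curve at which $(j,d)$ is read. Let $\rho_{j,d}$ be the sum of the tolls of the leaders $(j,d')$ with $d'\ge d$. Define the real number $\psi_{j,d}$ by requiring

$$\Phi_{j,d}(\beta)-\psi_{j,d}\,\omega_{j,d}(\beta)=\Gamma_j(\beta,\rho_{j,d})\tag{8}$$

at $\beta=\beta^{j,d}$. Terms involving $\psi_{j,j+1}$ are taken to be zero. Finally, put

$$L(x)=g_0+\sum_{(j,d)}p_j\psi_{j,d}X_{j,d}(x).$$

**Lemma 6**

*(a) Equation (8) holds at every prefix $I$ with $d_j(I)=d$.*

*(b) If $(j,d)$ is not a leader, then $\psi_{j,d}\,\omega_{j,d}\ge\psi_{j,d+1}\,\omega_{j,d+1}$ at $\beta^{j,d}$.*

*(c) Every ideal $I$ satisfies $L(x(I))\le f(I)$.*

**Proof:** Call a function *active* during part of the rise of $\beta_m$ if there it equals $A_\beta(m)+\kappa\beta_m$ for a constant $\kappa$. The difference of two active functions keeps its sign, and stays zero if it starts at zero.

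The best value of $T_j$ over slots $z\ge m$ has this form, and the best value over slots $z<m$ is constant. So $\Phi_{j,d}$ is active while $\beta_m<b^{j,d}_m$ and is constant for the rest of the rise. By (P2) and (P3), the same holds for $T_j(\beta\wedge b^{j,d},h_{j,d})$. The two agree at the start, so along the $j$-curve

$$\Phi_{j,d}(\beta)=T_j(\beta\wedge b^{j,d},h_{j,d}).$$

The same argument applies with the current deadline $d_j$, except that a drop in $d_j$ may raise $\Phi$. It gives

$$\Phi_{j,d_j}(\beta)\ge T_j(\beta\wedge b^j,h_j)\ge\Gamma_j(\beta,0).\tag{9}$$

Write $\Gamma=\Gamma_j(\cdot,\rho_{j,d})$. On the $j$-curve, the left side of (8) equals

$$\Psi(\beta)=A_{\beta\wedge b^{j,d}}(h_{j,d})+\rho'\omega_{j,d}(\beta)$$

for a constant $\rho'$. Note that $h_{j,d}\le\min(h_j,j)$. While $\beta_m$ is below both $b^j_m$ and $b^{j,d}_m$, the functions $\Psi$ and $\Gamma$ are both active.

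Before $(j,d)$ is read we have $d_j>d$, so $b^j_m\ge b^{j,d}_m$ for each rising coordinate. The only other possible change is then an increase of $\Gamma$. If $\Psi-\Gamma$ were ever negative there, it would still be negative at $\beta^{j,d}$, where it is zero. So $\Psi\ge\Gamma$ up to that point. At $\beta=q$ this gives $\rho'\ge0$.

After $(j,d)$ is read, $b^j_m\le b^{j,d}_m$ for each rising coordinate, with equality while $d_j=d$. The only other possible change is an increase of $\Psi$. Hence $\Psi\ge\Gamma$ on the whole $j$-curve, with equality while $d_j=d$. This proves (a).

For (b) with $d=j$, we have $\rho_{j,j}=0$, so (9) gives $\psi_{j,j}\ge0$. For $d<j$ we have $\rho_{j,d}=\rho_{j,d+1}$. Apply (a) just before and just after reading $(j,d)$. The difference in (b) then equals $\Phi_{j,d}-\Phi_{j,d+1}\ge0$.

For (c), let $b$ be $b^j$ or $b^{j,d}$. Say that $z$ *cuts* $b$ at $\beta$ if $\beta_m\le b_m$ for $m\le z$ and $\beta_m\ge b_m$ for $m>z$. Every $z$ cuts $b$ at the last point of the $j$-curve where the first condition holds. If that point is the end of the $j$-curve, this follows from (P2). Otherwise some $m\le z$ is about to rise above $b_m<1$, and it follows from (P2) and (P3).

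Now let $F(\beta)=A_{\beta\wedge b}(h)+\rho N_{\beta\wedge b}(n)$, with $\rho\ge0$ and $h\ge z$. Replace $\beta\wedge b$ by $\beta$ on the first $z$ coordinates and by $b$ on the rest. This bounds $F(\beta)$ above by $A_\beta(z)+\kappa'N_\beta(z)$ for a constant $\kappa'$, with equality where $z$ cuts $b$. Consequently:

(∗) If $A_\beta(z)+\kappa N_\beta(z)\ge F(\beta)$ at a point where $z$ cuts $b$, then this holds for every $\beta$.

For $z\le h_{j,d}$, put

$$U(\beta)=T_j(\beta,z)-\psi_{j,d}N_\beta(z)\prod_{m>z}b^{j,d}_m.$$

At a point of the $j$-curve where $z$ cuts $b^{j,d}$, we have $U\ge\Phi_{j,d}-\psi_{j,d}\omega_{j,d}=\Psi$. By (∗), $U\ge\Psi$ everywhere. So $U\ge\Gamma$ on the $j$-curve, and (∗) with $b^j$ gives $U\ge\Gamma$ everywhere.

In any ideal $I$, an edge $j\in S(I)$ with deadline $d$ has a slot $z\le h_{j,d}$, by (M). Multiply $U(I)\ge\Gamma(I)$ by $p_ju_j(I)$, sum over $j$, and add $u_\infty(I)A_I(n)$. This gives

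$$f(I)-\sum_{(j,d)}p_j\psi_{j,d}X_{j,d}(x(I))\ge g(I).$$

Lemma 5 completes the proof. □

## 4 Computing the optimal policy

Given any rational vector $x\ge0$, Algorithm 1 builds a block order suited to $x$. It assigns each cell a *level* $\mu_{j,d}\in[0,1]$, shared by all cells of its block. The root has level 1 and comes first. The other blocks are kept sorted by decreasing level, with ties broken by the natural order of their leaders. For $\theta\in(0,1]$, let $I_\theta$ be the set of cells of level at least $\theta$.

**Algorithm 1** Building a block order from $x$

For each row $j$ in $\prec$-order, set $\mu_{j,0}=0$ and $y=0$. Then, for $d=1,\dots,j$:

1. Add $X_{j,d}(x)$ to $y$.
2. Let $B$ be the last block containing a predecessor of $(j,d)$ from an earlier row, or the root if there is none. Let $\bar\mu$ be its level.
3. Choose the largest $\mu_{j,d}\in[\mu_{j,d-1},\bar\mu]$ such that
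$$Y_{j,d}=\int_{\mu_{j,d-1}}^{\mu_{j,d}}u_j(I_\theta)\,\omega_{j,d}(I_\theta)\,d\theta\le y.$$
Subtract $Y_{j,d}$ from $y$.
4. If $y=0$, make $(j,d)$ the leader of a new block and set $\eta_{j,d}=0$.
5. Otherwise $\mu_{j,d}=\bar\mu$. Put $(j,d)$ into $B$ and set $\eta_{j,d}=y/\omega_{j,d}(\beta^{j,d})$. If $d<j$, replace $y$ by $\eta_{j,d}\,\omega_{j,d+1}(\beta^{j,d})$.

The algorithm is well defined. The form $X_{j,d}$ and the integrand depend only on earlier rows, whose relative order never changes. So does $\beta^{j,d}$ once $B$ is known. Also, $\bar\mu$ is non-decreasing in $d$, so the interval in line 3 is not empty.

**Lemma 7** *Algorithm 1 produces a block order whose function $L$ satisfies $\min_\theta f(I_\theta)\le L(x)$. The order and $L$ are computable in polynomial time. The bit size of $L$ is bounded by a polynomial in the size of the instance alone.*

**Proof:** In line 5, the leader of $B$, if there is one, precedes a predecessor of the new cell. So each leader precedes its whole block. We check that no predecessor of a cell lies in a later block.

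Predecessors have at least the cell's level. For a leader, the tie-breaking rule then suffices. For a non-leader, line 2 deals with the earlier rows. The remaining case is a non-leader $(j,d)$ with $\mu_{j,d+1}=\mu_{j,d}$. Then $y$ stays positive, so $(j,d+1)$ is also a non-leader. Its predecessors in earlier rows also precede $(j,d)$, so its block is no later. We therefore have a block order.

Each $I_\theta$ has the form $B_0\cup\dots\cup B_i$, so $g(I_\theta)=g_0$. For $d\le j$, we have $d_j(I_\theta)=d$ exactly when $\mu_{j,d-1}<\theta\le\mu_{j,d}$. By Lemma 6(a),

$$\int_0^1f(I_\theta)\,d\theta=g_0+\sum_{(j,d)}p_j\psi_{j,d}Y_{j,d}.$$

The algorithm ensures that

$$X_{j,d}(x)-Y_{j,d}=\eta_{j,d}\,\omega_{j,d}(\beta^{j,d})-\eta_{j,d-1}\,\omega_{j,d}(\beta^{j,d-1}),$$

where the last term is absent for $d=1$. Regrouping and using Lemma 6(b),

$$L(x)-\int_0^1f(I_\theta)\,d\theta=\sum_{(j,d)}p_j\eta_{j,d}\bigl(\psi_{j,d}\,\omega_{j,d}-\psi_{j,d+1}\,\omega_{j,d+1}\bigr)(\beta^{j,d})\ge0.$$

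It remains to bound the computation. There are $O(n^2)$ cells, and the integrands are step functions with $O(n^2)$ pieces. Each entry of a vector $b$ is $q_m$, 1, or the root of a linear equation $T_j(\beta,z)=T_j(\beta,z')$ in $\beta_m$, with every other $\beta_k\in\{q_k,1\}$. These entries are thus computable in polynomial time and have polynomial size. The same follows for the coefficients of $X$ and the values of $u$, $\omega$ and $\Phi$ at prefixes.

The tolls solve a triangular linear system whose coefficients have polynomial size. By Cramer's rule, they have polynomial size, independently of $x$, and so does $L$. Likewise, at every stage the numbers $\mu$ and $\eta$ computed so far solve a triangular system whose size is polynomial in the instance and $x$. □

**Lemma 8** *A plan of minimum charge can be computed in polynomial time.*

**Proof:** We use the central-cut ellipsoid method [Grötschel *et al.*, 1988, Theorem 3.2.1] in the following form. Let $\mathcal K\subseteq[0,2]^\nu$ be closed and convex, and let $\delta>0$ be rational. Suppose each query $x$ is answered by a nonzero vector $c$ of polynomial size with $c\cdot y\le c\cdot x$ for all $y\in\mathcal K$. Then, in time polynomial in $\nu$, the size of $\delta$ and the size of the answers, the method encloses $\mathcal K$ in an ellipsoid of volume less than $\delta^\nu$.

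Let $\nu=O(n^3)$ be the dimension of $x$. Let $M$ be a common denominator for the charges of all plans. Let $\Lambda\ge1$ bound the 1-norm of the gradient of every possible $L$. Both can be chosen in advance with polynomially many bits. Put $\delta=1/(M\Lambda)$. By Lemma 2, some ideal $I^*$ has $f(I^*)=\mathrm{OPT}$. Let $\mathcal K=x(I^*)+[0,\delta]^\nu$.

If a query $x$ has a negative coordinate, answer with the negative of that coordinate's unit vector. Otherwise run Algorithm 1, record the plans of the $O(n^2)$ ideals $I_\theta$, and answer with the gradient of $L$. Stop if the gradient is zero or the method's time bound is reached. Return the best recorded plan.

Suppose no optimal plan is recorded. Then Lemma 7 gives $L(x)\ge\mathrm{OPT}+1/M$ at every non-negative query, while Lemma 6(c) gives $L(x(I^*))\le\mathrm{OPT}$. So the gradient is nonzero, and every $y\in\mathcal K$ satisfies

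$$L(y)\le\mathrm{OPT}+\Lambda\delta\le L(x).$$

All answers are therefore valid. The method then encloses a cube of volume $\delta^\nu$ in an ellipsoid of smaller volume, a contradiction. □

Lemmas 1 and 8 give the main result.

**Theorem 1** *Consider CTP with sensing on internally disjoint $s$–$t$ paths, one of which is surely open. Assume independent blockages, rational data, and sensing costs $SC(e)\in[0,\infty]$ that do not depend on the agent's location. It is optimal among all policies to try the paths in non-decreasing order of $D_i=C_i/P_i$, each with a plan of minimum charge. The plans, the indices and the optimal expected cost can be computed exactly, in deterministic time polynomial in the input length.*

When all sensing costs are infinite, $C_i$ is the expected backtracking cost $E[BC_i]$ plus $P_iW_i$. Then $D_i=E[BC_i]/P_i+W_i$, and we recover Theorem 1 of [Bnaya *et al.*, 2009].

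## 5 Discussion and future work

On disjoint paths with independent blockages, location-independent sensing preserves both the index rule and polynomial-time solvability. Unless P = NP, neither the restriction on sensing nor the restriction on the graph can simply be dropped. General location-dependent costs are NP-hard on disjoint paths [Fried *et al.*, 2013], and series-parallel graphs are NP-hard even without sensing [van Ee and Sitters, 2018].

Our algorithm uses the ellipsoid method, and we make no claim about its practical speed. A combinatorial or strongly polynomial algorithm for a single path would be useful. Theorem 1 also does not cover sensing costs proportional to distance, the second model studied experimentally by Bnaya *et al.*

## References

[Bertsimas and Niño-Mora, 1996] D. Bertsimas and J. Niño-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Mathematics of Operations Research*, 21, 1996.

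[Bnaya *et al.*, 2009] Z. Bnaya, A. Felner, and S. E. Shimony. Canadian traveler problem with remote sensing. In *IJCAI*, 2009.

[Butterworth, 1972] R. Butterworth. Some reliability fault-testing models. *Operations Research*, 20, 1972.

[Chawla *et al.*, 2024] S. Chawla, D. Christou, A. Harlev, and Z. Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.

[Edmonds, 1970] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[Fried *et al.*, 2013] D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner. Complexity of Canadian traveler problem variants. *Theoretical Computer Science*, 487, 2013. arXiv:1207.4710.

[Garey, 1973] M. R. Garey. Optimal task sequencing with precedence constraints. *Discrete Mathematics*, 4, 1973.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

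[Kleinberg *et al.*, 2016] R. Kleinberg, B. Waggoner, and E. G. Weyl. Descending price optimally coordinates search. In *EC*, 2016.

[Lovász, 1983] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[Nikolova and Karger, 2008] E. Nikolova and D. R. Karger. Route planning under uncertainty: The Canadian traveller problem. In *AAAI*, 2008.

[Papadimitriou and Yannakakis, 1991] C. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science*, 84, 1991.

[van Ee and Sitters, 2018] M. van Ee and R. Sitters. Approximation and complexity of multi-target graph search and the Canadian traveler problem. *Theoretical Computer Science*, 732, 2018.

[Whittle, 1980] P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B*, 42, 1980.

[Zarchy, 2017] D. Zarchy. Theoretical and experimental analysis of the Canadian traveler problem. M.Sc. thesis, Ben-Gurion University. arXiv:1702.07001, 2017.
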